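\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nl}[1]{\lVert #1\rVert_l}
\newcommand{\BL}[1]{\lVert #1\rVert_{\mathrm{BL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_l}

\title{A Short Proof of Contraction for Preconditioned Hamiltonian Monte Carlo on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pidstrigach (2020) proved that, under a convexity-type condition, two synchronously coupled copies of Metropolis-adjusted preconditioned Hamiltonian Monte Carlo (pHMC) contract on balls of a Hilbert space. We give a short, self-contained proof. After a rescaling of the velocity, the pHMC integrator is exactly velocity Verlet for a modified force. Contraction of the proposals then follows by expanding one square, and a single identity controls both the size and the Lipschitz constant of the energy error. No finite-dimensional approximation is needed. The rate improves from $\zeta T^2/27$ to $\zeta T^2/5$, the radius of the ball is arbitrary, and the step size threshold no longer depends on the trajectory length $T$.

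\medskip
\noindent\textbf{Keywords and phrases:} Hamiltonian Monte Carlo; preconditioning; synchronous coupling; velocity Verlet; energy error; Hilbert spaces; Wasserstein distance.
\end{abstract}

\section{Introduction}

\subsection{Hamiltonian Monte Carlo}
Hamiltonian Monte Carlo (HMC), due to \citet{duane}, samples a probability measure by treating its negative log-density as a potential energy. A transition gives the current position a fresh Gaussian velocity and follows the resulting motion for a time $T$.

\subsection{Preconditioned HMC}
Suppose that the target has the form
\[
\dd\pi(q)\propto\exp(-\Phi(q))\,\dd\pi_0(q),\qquad \pi_0=\mathcal N(0,C).
\]
\citet{beskos} showed that, with mass operator $C^{-1}$ and a suitable splitting integrator, HMC remains well defined when $\pi_0$ lives on an infinite-dimensional Hilbert space. Their method is known as preconditioned HMC (pHMC).

\subsection{Exact and Adjusted HMC}
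\emph{Exact} pHMC follows the true flow. \emph{Adjusted} pHMC follows a numerical trajectory with step size $h$ and accepts its endpoint with a probability determined by the energy error. If the force is strongly monotone, two trajectories with the same initial velocity approach each other for a short time. For the adjusted chain this gain has to outweigh the event that only one of the two proposals is accepted. The starting points may be arbitrarily close, so the probability of that event must be bounded in proportion to their distance. One therefore needs a Lipschitz bound on the energy error.

\subsection{Prior Work}
For strongly convex potentials on $\mathbb R^d$, synchronous coupling of HMC was analysed by \citet{ms}. \citet{cv} sharpened the result for the exact flow. They use that the force is a gradient, which the preconditioned force need not be for the inner product used below. \citet{bez} proved contraction for exact and adjusted HMC on $\mathbb R^d$, including non-convex potentials. Earlier, \citet{eberle} had obtained dimension-free contraction on balls for a Metropolis-adjusted Langevin algorithm with semi-implicit proposals.

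On Hilbert spaces, \citet{be} and \citet{ghm} treat exact pHMC without convexity. \citet{pid} proved the contraction theorem for adjusted pHMC that is the subject of this paper, by adapting the method of \citet{bez}. We know of no later proof of it. The more recent couplings of \citet{bo} and \citet{ober} give total variation mixing bounds for adjusted kinetic Langevin chains on $\mathbb R^d$. These bounds depend on $d$ and do not give a one-step Wasserstein contraction of the adjusted chain.

\subsection{Placement of this Work}
We reprove Theorems 3.1 and 3.2 and Corollary 3.1 of \citet{pid}, with better constants. The original proof truncates the space and interpolates the numerical trajectory in time. The interpolation errors restrict the contraction to bounded velocities, so large velocities are handled separately. The energy error and its derivative are estimated in two computations, the second using the linearized dynamics. Finally, approximation results of \citet{beskos} remove the truncation.

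We avoid these steps by writing the integrator as velocity Verlet for a modified force that is still strongly monotone. The contraction argument then has no discretization error to estimate. It holds for all positions and velocities, and it covers the exact flow at the same time. In the same variables, the energy error of one step is $h^3$ times an average of three products of Lipschitz functions, from which both required bounds can be read off.

Several ingredients are borrowed. The coupling, and the reduction to bounds on the energy error and its Lipschitz constant, follow \citet{eberle}, \citet{bez} and \citet{pid}. The last of these already uses a double integral formula for a priori bounds, a maximum argument like the one closing Lemma~\ref{lem:contraction}, and the trapezoidal rule for the energy error. Verlet-like two-step forms of trigonometric integrators are classical \citep[Chapter XIII]{hlw}. Splitting a log-acceptance ratio into a trapezoidal defect along a straight segment and an explicit correction is done for the Langevin algorithm in \citet[Proposition 1.3]{eberle}. Our contribution is to combine these ideas into a direct argument.

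\section{Preliminaries}

\subsection{Assumptions}
Let $\Hs$ be a real separable Hilbert space with an orthonormal basis $(\phi_j)_{j\ge1}$ such that $C\phi_j=\lambda_j^2\phi_j$ and $\lambda_j>0$. For $s\in\mathbb R$, let $\Hs^s$ be the Hilbert space of series $f=\sum_jf_j\phi_j$ with inner product $\langle f,g\rangle_s=\sum_jj^{2s}f_jg_j$. We work in $\Hs^l$ for a fixed $l\ge0$. Its dual is $\Hs^{-l}$, with pairing $g[f]=\sum_jg_jf_j$.

\begin{assumption}\label{ass:trace}
$S:=\big(\sum_jj^{2l}\lambda_j^2\big)^{1/2}$ is finite.
\end{assumption}

This holds in the setting of \citet{beskos} and \citet{pid}, where $\lambda_j\asymp j^{-\kappa}$ and $l<\kappa-\frac12$. It implies that $C:\Hs^{-l}\to\Hs^l$ is bounded. The form $g[C\tilde g]=\sum_j\lambda_j^2g_j\tilde g_j$ on $\Hs^{-l}$ is symmetric, and $g[Cg]=\lVert C^{1/2}g\rVert_0^2$. A sample of $\mathcal N(0,C)$ is $v=\sum_j\lambda_j\xi_j\phi_j$ with independent standard normal $\xi_j$. Since $\E[\xi_i^2\xi_j^2]\le3$,
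\begin{equation}\label{eq:moment}
\E\nl{v}^4\le3S^4.
\end{equation}

\begin{assumption}\label{ass:reg}
The potential $\Phi:\Hs^l\to\mathbb R$ is $C^4$. The maps
\[
\D\Phi:\Hs^l\to\Hs^{-l}\qquad\text{and}\qquad F:=C\,\D\Phi:\Hs^l\to\Hs^l
\]
are $L$-Lipschitz and have norm at most $L'$ at the origin. As multilinear forms on $\Hs^l$, $\lVert\D^3\Phi(q)\rVert\le M$ and $\lVert\D^4\Phi(q)\rVert\le N$ for all $q$.
\end{assumption}

\subsection{The pHMC Algorithm}

\subsubsection{Dynamics and Integrator}
The preconditioned dynamics are
\begin{equation}\label{eq:ode}
\dot q_t=v_t,\qquad \dot v_t=-q_t-F(q_t).
\end{equation}
The vector field is globally Lipschitz, so solutions exist for all times and are unique. The integrator is $\psi_h=\varphi^{(B)}_{h/2}\circ\varphi^{(A)}_h\circ\varphi^{(B)}_{h/2}$, built from the rotation and the kick
\begin{align*}
\varphi^{(A)}_t(q,v)&=(q\cos t+v\sin t,\;v\cos t-q\sin t),\\
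\varphi^{(B)}_t(q,v)&=(q,\;v-tF(q)).
\end{align*}
Fix $T>0$. For $h>0$ we always assume $T/h\in\mathbb N$. We put $\TT=\{0,h,\dots,T\}$ and $(q_t,v_t)=\psi_h^{t/h}(x,v)$ for $t\in\TT$. For $h=0$ we put $\TT=[0,T]$ and let $(q_t,v_t)$ solve \eqref{eq:ode} from $(x,v)$. We write $q_t(x,v)$ to display the initial data.

\subsubsection{Acceptance Probability}
For $h>0$ the acceptance probability is $\alpha(x,v)=\min\{1,e^{-\Delta H(x,v)}\}$. As in \citet{beskos} and \citet{pid}, the energy error is defined by
\begin{equation}\label{eq:DH}
\begin{aligned}
\Delta H={}&\Phi(q_T)-\Phi(q_0)
-\frac{h^2}{8}\Big(\D\Phi(q_T)[F(q_T)]-\D\Phi(q_0)[F(q_0)]\Big)\\
&-\frac h2\sum_{t\in\TT,\,t<T}\Big(\D\Phi(q_t)[v_t]+\D\Phi(q_{t+h})[v_{t+h}]\Big).
\end{aligned}
\end{equation}

\subsection{Statement of the Algorithms}
Draw $v\sim\mathcal N(0,C)$ and, independently, $U\sim\mathrm{Unif}(0,1)$. From $x\in\Hs^l$, exact pHMC ($h=0$) moves to $x'=q_T(x,v)$. Adjusted pHMC ($h>0$) moves to
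\[
x'=\begin{cases}q_T(x,v)&\text{if }U\le\alpha(x,v),\\ x&\text{otherwise.}\end{cases}
\]
Conditions under which these transitions preserve $\pi$ are given in \citet{beskos}. Our proofs do not use invariance.

\section{Convergence of pHMC}

\subsection{Assumptions and Notation}
Write $\Lambda=1+L$.

\begin{assumption}\label{ass:mono}
For some $\zeta>0$ and all $x,y\in\Hs^l$,
\[
\ip{x-y}{x-y+F(x)-F(y)}\ge\zeta\nl{x-y}^2.
\]
\end{assumption}

\begin{assumption}\label{ass:time}
The trajectory length satisfies $\Lambda^2T^2\le\zeta$.
\end{assumption}

The Cauchy--Schwarz inequality gives $\zeta\le\Lambda$. Hence
\begin{equation}\label{eq:small}
\zeta T^2\le\Lambda T^2\le1\qquad\text{and}\qquad h\le T\le1.
\end{equation}
All four assumptions are in force from now on. The letter $K$ denotes positive constants that depend only on $L,L',M,N$ and may change between occurrences.

\subsection{Synchronous Coupling}
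Let $x'$ and $y'$ be the transitions from $x$ and $y$ computed with the same $v$ and the same $U$.

\begin{theorem}\label{thm:exact}
For exact pHMC and all $x,y,v\in\Hs^l$,
\[
\nl{x'-y'}\le\Big(1-\frac14\zeta T^2\Big)\nl{x-y}.
\]
\end{theorem}

The main theorem is the counterpart for the adjusted chain.

\begin{theorem}\label{thm:adjusted}
There is a constant $K_0>0$, depending only on $L,L',M,N$, with the following property. Let $R\ge0$, and let $h$ satisfy $T/h\in\mathbb N$ and
\[
0<h\le h_0:=\frac{\sqrt\zeta}{K_0\,(1+R+2S)^2}.
\]
Then, for adjusted pHMC and all $x,y\in\Hs^l$ with $\nl x,\nl y\le R$,
\[
\E\nl{x'-y'}\le\Big(1-\frac15\zeta T^2\Big)\nl{x-y}.
\]
\end{theorem}

\begin{corollary}\label{cor:W}
Let $P$ be the kernel of exact pHMC and $\mathcal W^1$ the $1$-Wasserstein distance on $\Hs^l$. For all probability measures $\mu,\tilde\mu$ on $\Hs^l$ and all $n\in\mathbb N$,
\[
\mathcal W^1(\mu P^n,\tilde\mu P^n)\le\Big(1-\frac14\zeta T^2\Big)^n\,\mathcal W^1(\mu,\tilde\mu).
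\]
\end{corollary}

\begin{remark}
These results contain those of \citet{pid}, which have the constant $\frac1{27}$ throughout. The adjusted theorem there assumes
\[
T^2+L(T^2+2h_1T)\le\frac{\zeta}{\Lambda},\qquad h\le h_1,\qquad
\mathbb P[\nl v>R]\le\frac{\zeta}{2000\Lambda}.
\]
The first condition implies Assumption~\ref{ass:time}, and we need neither of the other two. For a fixed target, the threshold there satisfies $h_0^{-1}=\mathcal O((1+T^{-1/2})(1+R^2))$, while ours satisfies $h_0^{-1}=\mathcal O(1+R^2)$. In both proofs the implied constant involves $L,L',M,N,\zeta$ and $C$. Like the original, Theorem~\ref{thm:adjusted} concerns one transition started in a ball.
\end{remark}

\subsection{Proofs}

\subsubsection{The Integrator in Verlet Form}
Define the modified force $G$ by
\[
G(q)=\tau q+\sigma F(q),\qquad \sigma=\frac{\sin h}{h},\qquad \tau=\frac{2(1-\cos h)}{h^2},
\]
with $\sigma=\tau=1$ if $h=0$. For $0<h\le1$ we have $\tau/\sigma=\tan(h/2)/(h/2)\ge1$, so
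\[
\tfrac56\le1-\tfrac16h^2\le\sigma\le\tau\le1.
\]
Since $G(q)=(\tau-\sigma)q+\sigma(q+F(q))$, Assumptions~\ref{ass:reg} and~\ref{ass:mono} give $\nl{G(0)}\le L'$ and
\begin{equation}\label{eq:G}
\nl{\D G(q)z}\le\Lambda\nl z,\qquad \ip{z}{\D G(q)z}\ge\tfrac56\zeta\nl z^2
\end{equation}
for all $q,z\in\Hs^l$.

Let $\nu=\frac h2\delta_0+h\sum_{j\ge1}\delta_{jh}$ if $h>0$, and let $\nu$ be Lebesgue measure if $h=0$. For $t\in\TT$,
\begin{equation}\label{eq:nu}
\int_{[0,t]}(t-s)\,\nu(\dd s)=\frac{t^2}2,\qquad
\int_{[0,t]}(t-s)s^2\,\nu(\dd s)\le\frac{t^4}{12}.
\end{equation}
For $h>0$ and $t=kh$, these follow from $\frac k2+\sum_{j=1}^k(k-j)=\frac{k^2}2$ and $\sum_{j=1}^k(k-j)j^2=\frac{k^4-k^2}{12}$.

\begin{lemma}\label{lem:verlet}
For $h\ge0$ and $t\in\TT$,
\begin{equation}\label{eq:q}
q_t=x+t\sigma v-\int_{[0,t]}(t-s)\,G(q_s)\,\nu(\dd s).
\end{equation}
If $h>0$ and $t<T$, the difference quotient $p_t=(q_{t+h}-q_t)/h$ satisfies
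\begin{gather}
\sigma v_t=p_t+\tfrac h2G(q_t),\qquad \sigma v_{t+h}=p_t-\tfrac h2G(q_{t+h}),\label{eq:verlet}\\
p_t=\sigma v-\int_{[0,t]}G(q_s)\,\nu(\dd s).\label{eq:p}
\end{gather}
\end{lemma}

\begin{proof}
For $h=0$, integrate \eqref{eq:ode} twice. For $h>0$, the rotation inside $\psi_h$ and its inverse give
\begin{align*}
q_{t+h}&=q_t\cos h+\big(v_t-\tfrac h2F(q_t)\big)\sin h,\\
q_t&=q_{t+h}\cos h-\big(v_{t+h}+\tfrac h2F(q_{t+h})\big)\sin h.
\end{align*}
Substituting $\cos h=1-\tau h^2/2$ and $\sin h=\sigma h$ yields \eqref{eq:verlet}. Thus $p_0=\sigma v-\frac h2G(x)$, and $p_t=p_{t-h}-hG(q_t)$ for $t>0$. Summing once gives \eqref{eq:p}, and summing again gives \eqref{eq:q}.
\end{proof}

\subsubsection{Contraction of the Proposals}

\begin{lemma}\label{lem:contraction}
For $h\ge0$, $t\in\TT$ and all $x,y,v\in\Hs^l$,
\[
\nl{q_t(x,v)-q_t(y,v)}\le\Big(1-\frac14\zeta t^2\Big)\nl{x-y}.
\]
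\end{lemma}

\begin{proof}
Assume $x\ne y$. Put $z_t=q_t(x,v)-q_t(y,v)$ and $m=\max_{t\in\TT}\nl{z_t}>0$. By \eqref{eq:q},
\[
z_t-z_0=-\int_{[0,t]}(t-s)A_sz_s\,\nu(\dd s),\qquad
A_s=\int_0^1\D G\big(q_s(y,v)+rz_s\big)\,\dd r.
\]
The operators $A_s$ inherit both bounds in \eqref{eq:G}. Hence $\nl{z_t-z_0}\le\frac12\Lambda t^2m$ for all $t\in\TT$, and so
\[
\ip{z_0}{A_sz_s}=\ip{z_0}{A_sz_0}+\ip{z_0}{A_s(z_s-z_0)}
\ge\tfrac56\zeta\nl{z_0}^2-\tfrac12\Lambda^2s^2m^2.
\]
Expanding the square and using \eqref{eq:nu}, we obtain
\begin{align*}
\nl{z_t}^2&=\nl{z_0}^2-2\int_{[0,t]}(t-s)\ip{z_0}{A_sz_s}\,\nu(\dd s)+\nl{z_t-z_0}^2\\
&\le\big(1-\tfrac56\zeta t^2\big)\nl{z_0}^2+\big(\tfrac1{12}+\tfrac14\big)\Lambda^2t^4m^2\\
&\le\big(1-\tfrac12\zeta t^2\big)m^2.
\end{align*}
The last step uses $\zeta t^2\le1$, $\nl{z_0}\le m$ and $\Lambda^2t^2\le\zeta$. The maximum $m$ can therefore be attained only at $t=0$, so $m=\nl{x-y}$. The claim follows from $\sqrt{1-a}\le1-a/2$.
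\end{proof}

\subsubsection{The Energy Error}

\begin{lemma}\label{lem:identity}
Let $h>0$ and $\beta=\frac\tau4-\frac{1-\sigma}{h^2}\in[0,\frac14]$. Then
\[
\Delta H=\frac{h^3}{\sigma}\sum_{t\in\TT,\,t<T}\int_0^1f_r\big((1-r)q_t+rq_{t+h},\,p_t\big)\,\dd r,
\]
where
\[
f_r(u,p)=\beta\,\D\Phi(u)[p]+\tfrac14\D^2\Phi(u)[G(u),p]-\tfrac12r(1-r)\,\D^3\Phi(u)[p,p,p].
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq:DH} by $\sigma$, write its first line as a telescoping sum, and eliminate the velocities with \eqref{eq:verlet}. The step from $t$ to $t+h$ contributes
\[
\Big(\sigma\Phi-\frac{\sigma h^2}8\D\Phi[F]+\frac{h^2}4\D\Phi[G]\Big)\Big|_{q_t}^{q_{t+h}}
-\frac h2\big(\D\Phi(q_t)+\D\Phi(q_{t+h})\big)[p_t].
\]
With $g(r)=\Phi(q_t+rhp_t)$ and
\[
W(u)=\frac{\sigma-1}{h^2}\,\Phi(u)+\frac\tau4\,\D\Phi(u)[u]+\frac\sigma8\,\D\Phi(u)[F(u)],
\]
this contribution equals
\begin{equation}\label{eq:split}
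h^2\big(W(q_{t+h})-W(q_t)\big)+\Big(g(1)-g(0)-\frac{g'(0)+g'(1)}2\Big).
\end{equation}
The first term is $h^3\int_0^1\D W(q_t+rhp_t)[p_t]\,\dd r$. By the symmetry of $C$, the derivative of $\D\Phi(u)[F(u)]$ in direction $p$ is $2\D^2\Phi(u)[F(u),p]$. Hence
\[
\D W(u)[p]=\beta\,\D\Phi(u)[p]+\tfrac14\D^2\Phi(u)[G(u),p].
\]
Two integrations by parts show that the second term of \eqref{eq:split} is
\[
-\frac12\int_0^1r(1-r)\,g'''(r)\,\dd r,\qquad g'''(r)=h^3\,\D^3\Phi(q_t+rhp_t)[p_t,p_t,p_t].
\]
Adding the two terms and summing over $t$ proves the identity.
\end{proof}

To estimate size and Lipschitz constant together, fix $v$ and $R$, and regard every quantity as a function of $x$ on the ball $B_R=\{x:\nl x\le R\}$. For a map $a$ from $B_R$ to a normed space, let
\[
\BL a=\sup_{x\in B_R}\lVert a(x)\rVert+\operatorname{Lip}(a)
\]
be the usual bounded Lipschitz norm. If $A$ takes values in the $k$-linear forms, then changing one factor at a time gives
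\begin{equation}\label{eq:product}
\BL{A[a_1,\dots,a_k]}\le\BL A\,\BL{a_1}\cdots\BL{a_k}.
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $h>0$ and $\rho=1+R+\nl v$. Then
\[
\sup_{x\in B_R}\nl{q_T(x,v)-x}\le KT\rho
\qquad\text{and}\qquad
\BL{\Delta H(\cdot,v)}\le KTh^2\rho^3.
\]
\end{lemma}

\begin{proof}
For $x\in B_R$ let $Q=\max_{t\in\TT}\nl{q_t}$. By \eqref{eq:q}, $Q\le\rho+\frac12T^2(L'+\Lambda Q)$, so $Q\le2\rho+L'$ by \eqref{eq:small}. Moreover, each $q_t$ is $1$-Lipschitz in $x$ by Lemma~\ref{lem:contraction}. Thus, for $r\in[0,1]$, the map $u=(1-r)q_t+rq_{t+h}$ is $1$-Lipschitz and bounded by $K\rho$. Assumption~\ref{ass:reg} now gives
\begin{gather*}
\BL{\D\Phi(u)}\le K\rho,\qquad \BL{G(u)}\le K\rho,\\
\BL{\D^2\Phi(u)}\le L+M,\qquad \BL{\D^3\Phi(u)}\le M+N.
\end{gather*}
In particular $\BL{G(q_s)}\le K\rho$ for $s\in\TT$. Since $\nu([0,t])=t+\frac h2\le1$ for $t\le T-h$, equation \eqref{eq:p} yields $\BL{p_t}\le K\rho$.

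The first claim follows from $q_T-x=h\sum_{t<T}p_t$. By \eqref{eq:product}, $\BL{f_r(u,p_t)}\le K\rho^3$. The sum in Lemma~\ref{lem:identity} has $T/h$ terms, which gives the second claim.
\end{proof}

\subsubsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:W}]
The theorem is Lemma~\ref{lem:contraction} with $h=0$ and $t=T$. For the corollary, start from any coupling of $\mu$ and $\tilde\mu$, make $n$ synchronously coupled transitions, and take the infimum over the initial coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjusted}]
Let $I_x$ and $I_y$ be the indicators of $\{U\le\alpha(x,v)\}$ and $\{U\le\alpha(y,v)\}$. Then
\begin{align*}
x'-y'={}&(1-I_x)(x-y)+I_x\big(q_T(x,v)-q_T(y,v)\big)\\
&+(I_x-I_y)\big(q_T(y,v)-y\big).
\end{align*}
Take norms and average over $U$. By Lemmas~\ref{lem:contraction} and~\ref{lem:bounds},
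\[
\E\big[\nl{x'-y'}\,\big|\,v\big]
\le\big(1-\tfrac14\zeta T^2\alpha(x,v)\big)\nl{x-y}+KT\rho\,|\alpha(x,v)-\alpha(y,v)|.
\]
The function $s\mapsto\min\{1,e^{-s}\}$ is $1$-Lipschitz and equals $1$ at $0$. Hence Lemma~\ref{lem:bounds} gives
\[
1-\alpha(x,v)\le KTh^2\rho^3,\qquad |\alpha(x,v)-\alpha(y,v)|\le KTh^2\rho^3\nl{x-y}.
\]
Since $\zeta T\le\Lambda$ and $\rho\ge1$, there is a $K_1>0$ depending only on $L,L',M,N$ such that
\[
\E\big[\nl{x'-y'}\,\big|\,v\big]\le\big(1-\tfrac14\zeta T^2+K_1T^2h^2\rho^4\big)\nl{x-y}.
\]
By \eqref{eq:moment} and Minkowski's inequality, $\E\rho^4\le(1+R+2S)^4$. Choose $K_0=\sqrt{20K_1}$. Then $h\le h_0$ implies $K_1h^2\,\E\rho^4\le\zeta/20$. Averaging over $v$ proves the theorem, because $\frac14-\frac1{20}=\frac15$.
\end{proof}

\section{Conclusion}
In Verlet form, the numerical proposal of pHMC contracts globally under the same condition on $T$ as the exact flow. The third and fourth derivatives of $\Phi$, the radius $R$ and the threshold $h_0$ are needed only for the Metropolis step. The law of the velocity enters the proof only through its fourth moment, which is why the argument works directly on the Hilbert space.

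\end{document}
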